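\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\ZZ}{{\mathbb Z}}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\EE}{{\mathbb E}}
\newcommand{\LL}{{\mathbb L}}

\title{Controllability and optimal growth of seeded lattice structures in arbitrary dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A decision maker wants to drive the zero-temperature Ising model in a small positive field, on the $d$-dimensional torus of side $N$, to the all-plus configuration. At each epoch at most $k$ spins may be flipped, after which the system relaxes. We show that, for fixed $d$ and $k$, the problem is governed by the integer $r=\max\{0,d-1-\lfloor\log_2k\rfloor\}$. When the seeds are blocks of a regular grid, the target can be reached if and only if they percolate in modified $r$-neighbour bootstrap percolation. For independently seeded blocks and $r\ge2$ we find the sharp critical density of controllability, with an explicit constant. In the controllable phase, for vanishing densities and away from finitely many transition points, we determine the exponent of the optimal hitting time and a strategy that attains it. Finally, for $r\ge2$ and even $N$, we determine the critical density up to constant factors when the initial spins themselves are independent.
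\end{abstract}

\section{Introduction}

Many structures that grow on a substrate stall unless they are helped from outside. Crystals are started by adding nuclei, and microbial colonies are shaped by inoculating chosen wells of a patterned surface. Usually only a small part of the system can be acted upon at a time, and an intervention is wasted if the internal dynamics undoes it before the next one. One then wants to know whether the desired structure can be reached at all, and how many interventions this takes.

Markov decision processes (MDPs) \cite{Puterman} give both questions a precise form. De Jongh, Boucherie and van Lieshout \cite{JBL} applied them to the two-dimensional Ising model at low temperature and solved an auxiliary MDP for a single droplet. De Jongh, Spitoni and Cirillo \cite{JSC} considered two seeds at zero temperature. They solved the auxiliary MDP for two stripes and compared policies numerically for the other geometries. A version with Kawasaki dynamics is studied in \cite{BJ}. Among the problems left open in \cite{JSC} are higher dimensions, many droplets, and critical thresholds under minimal control, for which bootstrap percolation is suggested as a tool. Here we address these three together. We work with the full MDP, in which any site may be flipped.

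In the plane the first question does not arise, because a spin flipped next to a droplet can start a new row. In three dimensions, a plus spin placed on the face of a box gives no minus spin a third plus neighbour, and it disappears. Growth then needs either a concave edge, formed by several seeds, or several simultaneous flips. Our first result gives the exact rate of exchange between these two resources. Fix the dimension $d\ge2$ and a budget of $k\ge1$ flips per epoch, and put
\begin{equation}\label{eq:rs}
r=\max\{0,\,d-1-\lfloor\log_2k\rfloor\},\qquad s=d+1-r .
\end{equation}
Theorem~\ref{t:reach} shows that, for seeds that are blocks of a regular grid, the reachable region is exactly the closure of the seeds under modified $r$-neighbour bootstrap percolation. The free dynamics corresponds to the threshold $d$. Thus the first flip lowers the threshold by one, each doubling of the budget lowers it by one more, and intermediate budgets reach nothing new.

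We then seed the blocks independently with probability $p$. Write $\log_{(j)}$ and $\exp_{(j)}$ for $j$-fold iterates. For $r\ge2$, Theorem~\ref{t:threshold} shows that the system becomes controllable at
\[
p_c\sim\left(\frac{\Gamma(1+1/s)\,\zeta(1+1/s)}{\log_{(r-1)}N}\right)^{s}.
\]
In this range, doubling the budget removes one exponential from the size of the system that is needed. Theorem~\ref{t:time} gives the exponent of the optimal hitting time in the controllable phase, for $p\to0$ away from finitely many transition points. The exponent is attained by building a thin skeleton and leaving the rest to the dynamics. Theorem~\ref{t:quench} shows that the grid is not responsible for the phenomenon. If the initial spins are independent, $r\ge2$ and $N$ is even, the critical density of plus spins is of order $(\log_{(r-1)}N)^{-s/2^{d-1}}$.

Iterated logarithms in bootstrap percolation were established by Cerf and Cirillo \cite{CC} and by Cerf and Manzo \cite{CM}, following \cite{AL,Schonmann}. Sharp thresholds are due to Holroyd for the plane \cite{H03} and for the modified rule with $r=d$ \cite{H06}, and to Balogh, Bollob\'as, Duminil-Copin and Morris \cite{BBDM} for the standard rule. Control always leads to the modified rule with $r<d$. We know of no published treatment of this case, so we give a complete proof, which follows the methods of these papers. We also need a form of the estimates that withstands added spins, and one that allows dependent seeds.

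The paper is organized as follows. Section~\ref{s:model} introduces the model. Section~\ref{s:reach} characterizes the reachable configurations, and Section~\ref{s:aux} analyses the auxiliary bootstrap process. Section~\ref{s:random} contains the three theorems on random seeds. We conclude in Section~\ref{s:concl}.

\section{The model}\label{s:model}

\subsection{The stochastic Ising model at zero temperature}

Let $\Lambda=(\ZZ/N\ZZ)^d$ with $N\ge4$. The Hamiltonian is
\[
H(\sigma)=-\sum_{\{x,y\}}\sigma(x)\sigma(y)-h\sum_x\sigma(x),\qquad h\in(0,1),
\]
where the first sum runs over the edges of $\Lambda$. We identify a configuration with its set of plus sites. The Metropolis dynamics selects a uniform site and flips its spin if this does not raise the energy. Equivalently, \emph{the selected site becomes plus if it has at least $d$ plus neighbours, and minus otherwise.}

Every flip strictly lowers the energy. The chain therefore reaches a \emph{robust} configuration, in which no flip is possible. We call this evolution a \emph{relaxation}. A set is \emph{stable} if each of its sites has at least $d$ neighbours in the set. A stable set of pluses survives every relaxation.

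\subsection{Definition of the Ising MDP}

The states are the robust configurations. An action flips a set of at most $k$ spins, and the next state is the outcome of the ensuing relaxation. The reward is $1$ in the all-plus state and $0$ elsewhere. For $d=2$ and $k=1$ this is the MDP of \cite{JSC}.

Let $X_t$ be the state at epoch $t$ and let $\tau$ be the hitting time of the all-plus state. For a discount factor $\lambda\in(0,1)$, the optimal hitting time and the optimal value are
\[
T^*(\sigma)=\inf_\pi\EE^\pi_\sigma[\tau],\qquad
v^*_\lambda(\sigma)=\frac1{1-\lambda}\sup_\pi\EE^\pi_\sigma[\lambda^\tau],
\]
where the policies $\pi$ may depend on the whole history. We call $\sigma$ \emph{controllable} if $v^*_\lambda(\sigma)>0$, that is, if some policy reaches the target with positive probability.

\subsection{Seeds and the auxiliary process}

Let $N=bL$ with $b,L\ge2$. Divide $\Lambda$ into cubic \emph{blocks} of side $b$, indexed by $\LL=(\ZZ/L\ZZ)^d$. For $A\subseteq\LL$ let $B(A)$ be the union of the corresponding blocks. It is a stable set.

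Under the \emph{$j$-rule}, a point becomes occupied if it has an occupied neighbour in at least $j$ different coordinate directions. Occupied points stay occupied. This is modified bootstrap percolation. Let $[A]_j$ be the final occupied set when the initial one is $A$; in particular $[A]_0=\LL$. A set $S$ is \emph{spanned} by $A$ if it becomes fully occupied when we start from $A\cap S$ and apply the rule only inside $S$.

We use two elementary facts.
\begin{itemize}
\item[(B1)] For $j\ge1$, a site outside $B([A]_j)$ has at most $j-1$ neighbours in that set. Indeed, since $b\ge2$, a site has at most one neighbour outside its own block in each direction.
\item[(B2)] A robust configuration containing $B(A)$ contains $B([A]_d)$. Indeed, let a block have plus neighbouring blocks in all $d$ directions. Its sites, taken in lexicographic order from the common corner, have $d$ plus neighbours each.
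\end{itemize}
Hence $B(A)$ relaxes to the robust configuration $\sigma_A=B([A]_d)$.

Throughout, $d,k,b$ are fixed. The constants $c,C>0$ may change from line to line and never depend on $N$ or on the densities. ``With high probability'' refers to $N\to\infty$.

\section{Rigorous study of the reachable configurations}\label{s:reach}

Let $e(S)$ be the number of edges with both ends in $S\subseteq\Lambda$. We need the torus version of the classical edge-isoperimetric inequality \cite{Hart},
\begin{equation}\label{eq:iso}
e(S)\le\tfrac12|S|\log_2|S| .
\end{equation}
The standard entropy proof applies. Since $N\ge4$, any $m$ points of a coordinate line span at most $\frac12m\log_2m$ edges. Let $Y$ be uniform on $S$ and let $\mathrm{Ent}$ denote entropy in base two. Summing over all lines gives
$e(S)\le\frac12|S|\sum_i\mathrm{Ent}(Y_i\mid Y_l,\,l\ne i)\le\frac12|S|\,\mathrm{Ent}(Y)$.

The next lemma is the obstruction to growth. The number $2^{n-1}$ appears in a related role for synchronous threshold dynamics in \cite{Zehmakan}.

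\begin{lem}\label{l:trap}
Let $n\ge1$, and let $W\subseteq\Lambda$ be such that every site outside $W$ has at most $d-n$ neighbours in $W$. If a configuration has fewer than $2^{n-1}$ pluses outside $W$, then every relaxation from it ends with no plus outside $W$.
\end{lem}

\begin{proof}
Suppose that the final set $S$ of pluses outside $W$ is not empty. By robustness, each site of $S$ has at least $n$ neighbours in $S$. Hence $e(S)\ge n|S|/2$, and \eqref{eq:iso} gives $|S|\ge2^n$.

List the sites outside $W$ that are ever plus, starting with the initial ones and continuing in order of first appearance. The list has at least $2^n$ entries. When a site other than the initial ones first becomes plus, it has $d$ plus neighbours, and at least $n$ of them are earlier in the list. The first $2^n$ entries therefore span more than $n(2^n-2^{n-1})=\frac12n2^n$ edges. This contradicts \eqref{eq:iso}.
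\end{proof}

\begin{thm}\label{t:reach}
Let $\sigma$ be robust, let $A\subseteq\LL$, and let $r$ be given by \eqref{eq:rs}.
\begin{itemize}
\item[i)] If $\sigma\subseteq B(A)$, then under every policy $X_t\subseteq B([A]_r)$ for all $t$.
\item[ii)] If $\sigma\supseteq B(A)$ and $S$ is spanned by $A$ for the $r$-rule, then some policy reaches a state containing $B(A\cup S)$ in an expected number of epochs at most $C|S|$.
\end{itemize}
In particular, $\sigma_A$ is controllable if and only if $[A]_r=\LL$, and in that case $T^*(\sigma_A)\le CN^d$.
\end{thm}

\begin{proof}
Item i) is trivial if $r=0$. Otherwise $k<2^{s-1}$, and by (B1) every site outside $W=B([A]_r)$ has at most $r-1=d-s$ neighbours in $W$. Apply Lemma~\ref{l:trap} with $n=s$ at each epoch.

For item ii), the policy flips only minus spins and enlarges a stable set $W$ of pluses, initially $B(A)$. It treats the blocks of $S$ in the order in which the $r$-rule occupies them. Up to symmetry, the current block is $[1,b]^d$ and its neighbouring blocks in the directions $-e_1,\dots,-e_r$ lie in $W$. Take the points $y\in[1,b]^r$ in lexicographic order. For each of them, treat all the unit cubes
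\[
F=\{y\}\times\big(z+\{0,1\}^{d-r}\big),\qquad z\in[1,b-1]^{d-r}.
\]
When $F$ is treated, each of its sites has $r$ neighbours in $W$ in the first $r$ directions and $d-r$ further neighbours in $F$. Thus $W\cup F$ is stable.

The even sites of $F$ number $2^{d-r-1}=2^{s-2}\le k$, so one action makes them all plus. With probability at least $|F|^{-|F|}$, the next $|F|/2$ sites of $F$ selected by the dynamics are its odd sites, each taken once. Each of these then has $d$ plus neighbours. So $F$ becomes plus and can be added to $W$. If $F$ is not plus after the relaxation, we repeat the action. A block therefore costs a bounded expected number of epochs.

The last assertion follows because $[[A]_d]_r=[A]_r$.
\end{proof}

\paragraph{Discussion of the result.}
The all-minus state is controllable exactly when $k\ge2^{d-1}$. For $L\ge2$, a single block can be grown exactly when $k\ge2^{d-2}$.

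More generally, for $r\ge1$ the least number of seeded blocks that gives controllability lies between $L^{r-1}$ and $\binom d{r-1}L^{r-1}$. Indeed, the $r$-rule cannot enter an unseeded subtorus obtained by fixing the first $r-1$ coordinates. Conversely, the points with at most $r-1$ coordinates different from $1$ span $\LL$.

For $d=3$ and $k=1$, no bounded number of bounded droplets is enough when $N$ is large. Two parallel slabs of blocks that do not already cover the torus cannot grow, while two orthogonal slabs can be grown to fill it.

\section{Rigorous study of the auxiliary process}\label{s:aux}

In this section $s\ge1$ is an arbitrary integer, and $A$ contains each point independently with probability $p$. \emph{Level $j$} refers to the $j$-rule in dimension $D=j+s-1$. The controlled system is level $r$ with $s$ as in \eqref{eq:rs}. The free dynamics is level $d$ with $s=1$. Put
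\[
f(z)=-\log(1-e^{-z}),\qquad
\gamma_s=\int_0^\infty f(z^s)\,dz=\Gamma(1+1/s)\,\zeta(1+1/s).
\]
The last identity follows by integrating $f(z)=\sum_{n\ge1}e^{-nz}/n$ term by term. In particular $\gamma_1=\pi^2/6$. The function $f$ is decreasing and convex. We also write
\[
u=(-\log(1-p))^{1/s}\ge p^{1/s},\qquad m_j(\mu)=\exp_{(j-1)}(\mu p^{-1/s})\quad(j\ge2).
\]

A \emph{cluster} is a nonempty connected spanned set. Its \emph{diameter} is the largest number of values that a single coordinate takes on it. A \emph{slice} of a cube or box is its intersection with a coordinate hyperplane. Cubes of side less than $L$ in a torus are identified with cubes of $\ZZ^D$. The following facts hold for every initial set.
\begin{itemize}
\item[(C1)] At any stage of the process, the components of the occupied set are clusters.
\item[(C2)] A cluster of diameter at least $t$ contains a cluster of diameter in $[t,2t)$ \cite{AL}. To see this, occupy its points one at a time, starting with those of $A$, and stop when a component first reaches diameter $t$.
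\item[(C3)] If a set is spanned at level $j\ge2$, its intersection with a coordinate hyperplane is spanned at level $j-1$. This is because only one direction is lost.
\end{itemize}
We also use the BK inequality \cite{BK}. Under a product measure, the probability that several increasing events occur on disjoint sets of coordinates is at most the product of their probabilities.

\subsection{The supercritical regime}

The argument of this subsection is the usual growth through faces \cite{Schonmann,CM,H06}.

\begin{prop}\label{p:super}
Let $j\ge2$ and $\mu>\gamma_s$. For every sufficiently small $\eta>0$ and every $\kappa>0$, the following holds for small $p$ and all integers $n\ge m_j(\mu)$. Put $w=\lceil n^\eta\rceil$. With probability at least $1-n^{-\kappa}$, the cube or torus of side $n$ contains a spanned cube of side $w$, and all its $(D-1)$-dimensional cubes of side $w$ are spanned at level $j-1$. On this event the whole cube or torus is spanned, and so is every box in it whose sides are at least $w$ and which contains the spanned cube.
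\end{prop}

\begin{proof}
The last assertion follows by translating the occupied cube one step at a time, since each new face gets filled.

Let $I_j(n)$ be the probability that $[1,n]^D$ is spanned at level $j$, and let $\iota_j=\inf_nI_j(n)$. Thus $I_1(n)=1-e^{-(un)^s}$. Partition $[1,n+1]^D\setminus[1,n]^D$ into faces according to the set of coordinates equal to $n+1$, and treat the faces in order of increasing codimension. A face of codimension $i$ is supported in $i$ directions. It is therefore filled if $i\ge j$, or if it is spanned at level $j-i$. By independence,
\begin{equation}\label{eq:faces}
I_j(n+1)\ge I_j(n)\prod_{i=1}^{j-1}I_{j-i}(n)^{\binom Di}.
\end{equation}
We prove the proposition by induction on $j$, together with the bound
\begin{equation}\label{eq:iota}
\iota_j\ge m_j(\mu)^{-D}\qquad\text{for every $\mu>\gamma_s$ and small $p$.}
\end{equation}
Fix $\gamma_s<\mu'<\mu$. For $j=2$, \eqref{eq:faces} gives
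$\iota_2\ge p\exp(-D\sum_{n\ge1}f((un)^s))\ge pe^{-D\gamma_s/u}$, which implies \eqref{eq:iota}.

For $j\ge3$ let $n_0=\lceil m_{j-1}(\mu')\rceil$. For $1\le i<j$ we have $\iota_i\ge n_0^{-D}$, and $I_i(n)\ge1-n^{-2}$ for $n\ge n_0$. This is immediate for $i=1$ and is the induction hypothesis otherwise. So \eqref{eq:faces} gives $\iota_j\ge\exp(-Cn_0\log n_0)$. Since $n_0\log n_0=o(\log m_j(\mu))$, we obtain \eqref{eq:iota}.

Now let $n\ge m_j(\mu)$ and $\eta<1-\mu'/\mu$. Applying \eqref{eq:iota} to $\mu'$ gives $\iota_j\ge n^{-D\mu'/\mu}$. Hence $\lfloor n/w\rfloor^D$ disjoint cubes of side $w$ all fail to be spanned with probability at most $\exp(-n^c)$. The condition on lower-dimensional cubes fails with probability at most $Dn^D(1-I_{j-1}(w))$, which is smaller than any power of $1/n$. For $j=2$ this holds because $1-I_1(w)\le e^{-pw}$ and $p\ge(\mu/\log n)^s$. For $j\ge3$ it holds by induction, because $w\ge m_{j-1}(\mu)$.
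\end{proof}

\subsection{The cost of crossing a subcritical cube}

We call $m=m(p)$ a \emph{subcritical length} at level $j$ if there is an integer $\ell=\ell(p)=o(m)$ such that $\chi+\theta\log m\le p^c$ for some $c>0$ and all small $p$, where
\begin{align*}
\chi&=\sum_{y\in\ZZ^D}\PP(\text{some cluster of diameter at most $\ell$ contains $0$ and $y$}),\\
\theta&=\PP(\text{$[1,m]^D$ contains a cluster of diameter greater than $\ell$}).
\end{align*}
At level $1$, the length $p^{-\mu}$ is subcritical for every $0<\mu<1/s$. Indeed, with $\ell=0$ we have $\chi=0$ and $\theta\le pm^s$.

The next lemma uses the slicing method of \cite{CC,H06}. It allows a set $K$ of added points, which may be chosen with full knowledge of $A$.

\begin{lem}\label{l:cross}
Let $j\ge2$ and let $m$ be a subcritical length at level $j-1$. There are $c,t_0>0$ such that the following holds for small $p$ and $t_0\le t\le m/2$. Let $Q$ be a $D$-dimensional cube of side $2t$. Outside an event of probability at most $p^{ct/\log t}$, there is no set $K$ with $|K|\le ct/\log t$ such that $A\cup K$ has a level $j$ cluster of diameter at least $t$ in $Q$.
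\end{lem}

\begin{proof}
Fix a direction. In each slice of $Q$ orthogonal to it, run the $(j-1)$-rule from $A$. Divide the slices into consecutive groups of $q=\lceil D\log(2t)\rceil$, ignoring a remainder. Call a group \emph{open} if the occupied sets of its slices contain a path from its first slice to its last. Different groups are open independently.

Suppose that a group is open and that none of its slices contains a cluster of diameter greater than $\ell$. Then there is a chain of $n\ge q$ distinct slice components, starting in the first slice, in which consecutive components are joined by an edge orthogonal to the slices. By (C1) these components are disjoint clusters. Sum over the entry and exit point of each of them and apply the BK inequality. This gives
\[
\PP(\text{open})\le q\theta+(2t)^{D-1}\sum_{n\ge q}(2\chi)^n\le q\theta+4e\chi\le p^{c'}
\]
for some $c'>0$ and small $p$.

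Choose $t_0$ so that $t/q\ge8$. A cluster of $A\cup K$ on which the chosen coordinate takes at least $t$ values crosses at least $t/q-2$ groups. By (C3), each of these groups is open or meets $K$. If $|K|\le t/(4q)$, then at least $t/(2q)$ groups are open. The probability of this, for some direction, is at most $D\,2^{2t/q}p^{c't/(2q)}$.
\end{proof}

\subsection{The subcritical regime}

We first treat level $2$, so that $D=s+1$. We use Holroyd's hierarchy method \cite{H03}. The function $\Phi$ below is an explicit, truncated form of the variational cost in \cite{H03,BBDM}. It lets us replace the hierarchies by a short recursion.

For $a\in(0,\infty)^D$ write $|a|=\sum_ia_i$ and $a^{(i)}=\prod_{l\ne i}a_l$. Minima, maxima and inequalities between vectors are taken coordinatewise. Fix $\delta>0$ and put
\[
f_\delta(z)=f(z+\delta),\qquad \Phi(a)=\sum_{i=1}^D\int_0^{a_i}f_\delta\big((a\wedge t)^{(i)}\big)\,dt .
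\]

\begin{lem}\label{l:phi}
The function $\Phi$ satisfies
\begin{align}
&\Phi(a)-\Phi(a')\le\sum_i(a_i-a'_i)f_\delta(a'^{(i)})\qquad\text{if }a'\le a,\label{eq:phi1}\\
&\Phi(a)\le\Phi(a')+\Phi(a'')\qquad\text{if }a'\vee a''\le a\le a'+a'',\label{eq:phi2}\\
&\liminf_{\max_ia_i\to\infty}\Phi(a)\ge D\int_0^\infty f_\delta(z^s)\,dz.\label{eq:phi3}
\end{align}
\end{lem}

\begin{proof}
Let $V(t)=\prod_l(a_l\wedge t)$ and $\nu(t)=\#\{l:a_l>t\}$, so that $V'=\nu V/t$ almost everywhere. Differentiation gives
\[
\partial_i\Phi(a)=f_\delta\Big(\frac{V(a_i)}{a_i}\Big)+\int_{a_i}^\infty f_\delta'\Big(\frac{V(t)}t\Big)\frac{\nu(t)V(t)}{t\,a_i}\,dt .
\]
This is continuous in $a$, so $\Phi$ is $C^1$. By convexity, $f'_\delta(V(t)/t)\le f'_\delta(V(t)/a_i)$ for $t\ge a_i$. After this replacement the integrand is the derivative of $f_\delta(V(t)/a_i)$. Hence
\begin{equation}\label{eq:grad}
\partial_i\Phi(a)\le f_\delta(a^{(i)}).
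\end{equation}

\paragraph{Proof of expression \eqref{eq:phi1}:}
Integrate \eqref{eq:grad} along the segment from $a'$ to $a$, and use that $f_\delta$ is decreasing.

\paragraph{Proof of expression \eqref{eq:phi2}:}
The path $x(t)=(a'+(a''\wedge t))\wedge a$ runs from $a'$ to $a$. It satisfies $x(t)\ge a''\wedge t$ and $0\le\dot x_i(t)\le\mathbf 1_{\{t<a''_i\}}$. By \eqref{eq:grad}, the increase of $\Phi$ along it is at most $\Phi(a'')$.

\paragraph{Proof of expression \eqref{eq:phi3}:}
Suppose that $a_D$ is the largest coordinate. If $a^{(D)}\le1$, then $\Phi(a)\ge a_Df_\delta(1)$, which tends to infinity. Otherwise fix $y>0$. Every $i$ with $a_i<y$ has $a^{(i)}\ge a_D/y$, so \eqref{eq:phi1} gives
\[
\Phi(a)\ge\Phi(a\vee y)-Dyf_\delta(a_D/y)\ge D\int_0^yf_\delta(z^s)\,dz-Dyf_\delta(a_D/y).
\]
Let $a_D\to\infty$ and then $y\to\infty$.
\end{proof}

Two boxes \emph{touch} if their $\ell^\infty$-distance is at most one. A box is \emph{assembled} if it is the root of a binary tree of boxes with the following properties. The leaves are distinct points of $A$, and every other node is the smallest box containing its two children, which touch. By induction along the tree, every slice of an assembled box meets $A$. Moreover, each side of a node is at most the sum of the corresponding sides of its children.

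The bounding box of a level $2$ cluster $S$ is assembled. Indeed, start from the points of $A\cap S$ and merge touching boxes as long as possible. If a point has neighbours in the final boxes in two different directions, these neighbours are at $\ell^\infty$-distance one. They lie in the same box, which then contains the point. So the union of the final boxes contains $S$, and by connectedness a single one of them does.

For a box $R$, let $a(R)$ be its vector of side lengths multiplied by $u$.

\begin{lem}\label{l:box}
For all $\delta,\eta\in(0,1)$ and $M\ge1$ there is $C$ such that, for small $p$ and every box with $|a(R)|\le M$,
\[
\PP(R\text{ is assembled})\le u^{-C}\exp\big(-(1-\eta)\Phi(a(R))/u\big).
\]
\end{lem}

\begin{proof}
Choose $\xi>0$ so small that
\[
f((2\xi)^s)\ge Df(\delta),\qquad e^{Df(\delta)}\xi M^{D-2}\le\eta f_\delta(M^s).
\]
Write $a=a(R)$. Suppose first that $|a|\le2\xi$, and let $a_D$ be the largest coordinate. The $a_D/u$ slices orthogonal to $e_D$ all meet $A$ with probability $\exp(-a_Df(a^{(D)})/u)$. This is at most $e^{-\Phi(a)/u}$, because $\Phi(a)\le Da_Df(\delta)$.

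Next let $R'\subseteq R$ and $a'=a(R')$, with $\Delta=|a|-|a'|\le\xi$. Let $G(R',R)$ be the event that every slice of $R$ disjoint from $R'$ meets $A$. Such a slice consists of a \emph{plate}, made of the points with exactly one coordinate outside the range of $R'$, and of \emph{corner points}, which have at least two. The plates are disjoint. There are $(a_i-a'_i)/u$ of them orthogonal to $e_i$, and each of these meets $A$ with probability at most $\exp(-f_\delta(a'^{(i)}))$.

The number $Y$ of corner points in $A$ is binomial, with mean at most $p\Delta^2M^{D-2}u^{-D}\le\xi\Delta M^{D-2}/u$. Each of these points lies in at most $D$ slices. Let $\Psi$ be the right-hand side of \eqref{eq:phi1}, and note that $\Psi\ge\Delta f_\delta(M^s)$. Conditioning on the corner points gives
\begin{equation}\label{eq:step}
\PP(G(R',R))\le e^{-\Psi/u}\,\EE\big[e^{Df(\delta)Y}\big]\le e^{-(1-\eta)\Psi/u}\le e^{-(1-\eta)(\Phi(a)-\Phi(a'))/u}.
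\end{equation}

Let $U_n$ be the least number, at least $1$, that can replace $u^{-C}$ in the statement for all boxes with $|a|\le\min\{n\xi,M\}$. We have shown that $U_2=1$. Suppose that $R$ is assembled and $2\xi<|a|\le\min\{(n+1)\xi,M\}$. In its tree choose a deepest node $R'$ with $|a(R')|\ge|a|-\xi$. For small $p$ this node is not a leaf, and its children $R_1,R_2$ satisfy $|a(R_i)|\le n\xi$. The event $G(R',R)$ and the events that $R_1$ and $R_2$ are assembled occur disjointly. There are at most $(M/u)^{4D}$ choices of $(R_1,R_2)$. The BK inequality, \eqref{eq:step} and \eqref{eq:phi2} therefore give $U_{n+1}\le(M/u)^{4D}U_n^2$. We need only $\lceil M/\xi\rceil$ iterations, a number independent of $p$.
\end{proof}

\begin{prop}\label{p:sub}
For $j\ge2$ and $0<\mu<\gamma_s$, the length $m=m_j(\mu)$ is subcritical at level $j$.
\end{prop}

\begin{proof}
Fix $\mu<\mu'<\gamma_s$. Let $\phi(t)$ be the probability that $0$ lies in a cluster of diameter exactly $t$. Then $\phi(t)\le(2t)^Dp$ and $\chi\le\sum_{t\le\ell}(2t)^D\phi(t)$. We shall find $\ell=o(m)$ such that $\theta\le m^{-c}$ and $\phi(t)\le Ce^{-\sqrt t}$ for $t\le\ell$. This suffices, since the geometric mean of the two bounds on $\phi$ gives $\chi\le C\sqrt p$.

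Let $j=2$. By \eqref{eq:phi3} we can choose $\delta$, $\eta$ and $M_0$ such that $(1-\eta)\Phi(a)\ge D\mu'$ whenever $\max_ia_i\ge M_0$. Put $\ell=\lceil M_0/u\rceil$. The tree of the bounding box of a cluster of diameter greater than $\ell$ has a node whose longest side is in $[\ell,2\ell)$. Lemma~\ref{l:box} gives
\[
\theta\le m^D(2\ell)^Du^{-C}e^{-D\mu'/u}\le m^{-c}.
\]
Since all slices of the bounding box of a cluster meet $A$, we also have $\phi(t)\le t^{2D}(1-e^{-(M_0+1)^s})^t$ for $t\le\ell$.

For $j\ge3$ put $\ell=\lfloor m_{j-1}(\mu')/2\rfloor$. By induction, Lemma~\ref{l:cross} applies up to $t=\ell$, and we take $K=\emptyset$. It gives $\phi(t)\le p^{ct/\log t}$ for $t_0\le t\le\ell$. Together with (C2) it gives $\theta\le m^Dp^{c\ell/\log\ell}$. This is at most $1/m$, because $\log m=m_{j-1}(\mu)=o(\ell/\log\ell)$.
\end{proof}

\section{Rigorous study of the randomly seeded Ising MDP}\label{s:random}

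From now on $r$ and $s$ are those of \eqref{eq:rs}, unless stated otherwise. In the first two subsections, $A\subseteq\LL$ contains each block independently with probability $p=p(N)$.

\subsection{The critical density}

\begin{thm}\label{t:threshold}
Suppose that $r\ge2$, that is, $k<2^{d-2}$.
\begin{itemize}
\item[i)] If $\liminf p^{1/s}\log_{(r-1)}N>\gamma_s$, then with high probability $T^*(\sigma_A)<\infty$.
\item[ii)] If $\limsup p^{1/s}\log_{(r-1)}N<\gamma_s$, then with high probability $\sigma_A$ is not controllable.
\end{itemize}
\end{thm}

\begin{proof}
By Theorem~\ref{t:reach} we must decide whether $[A]_r=\LL$. This event is increasing in $A$, and $\log_{(r-1)}L\sim\log_{(r-1)}N$. So we may assume that $L=m_r(\mu)$ for a fixed $\mu\ne\gamma_s$. If $\mu>\gamma_s$, apply Proposition~\ref{p:super}.

If $\mu<\gamma_s$, take $\ell=o(L)$ from Proposition~\ref{p:sub}. If $\LL$ is spanned, then by (C2) it contains a cluster of diameter in $[\ell+1,2\ell+2)$. This cluster lies in one of a fixed, bounded family of cubes of side $\lfloor L/2\rfloor$. The probability of this is at most $C\theta\to0$.
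\end{proof}

\subsection{The optimal hitting time}

Suppose that $p\to0$, and define
\[
\alpha_1=\lim\min\Big\{1,\frac{\log(1/p)}{\log N}\Big\},\qquad
\alpha_2=\lim\min\Big\{1,\frac{\pi^2}{6p\log N}\Big\}.
\]
For $j\ge3$ define
\[
\alpha_j=\begin{cases}1,&\text{if }\limsup p\log_{(j-1)}N<\pi^2/6,\\
0,&\text{if }\liminf p\log_{(j-1)}N>\pi^2/6.\end{cases}
\]
Observe that $\alpha_j>0$ implies $\alpha_{j+1}=1$.

\begin{thm}\label{t:time}
Let $0<p\to0$, and suppose that $\alpha_1,\dots,\alpha_{d-1}$ are defined. If $r=1$, assume that $pN^d\to\infty$. If $r\ge2$, assume the hypothesis of Theorem~\ref{t:threshold}\,i). Then, in probability,
\[
\frac{\log(1+T^*(\sigma_A))}{\log N}\longrightarrow\alpha=\alpha_1+\dots+\alpha_{d-1}.
\]
For each fixed $\lambda\in(0,1)$, the same holds with $-\log\big((1-\lambda)v^*_\lambda(\sigma_A)\big)$ in place of $T^*(\sigma_A)$.
\end{thm}

\begin{proof}
Fix a small $\eta>0$. We bound the mean of $\tau$ from above for one policy, and we bound $\tau$ from below on every trajectory of every policy. The statement on $v_\lambda^*$ then follows too, since $\EE[\lambda^\tau]\ge\lambda^{\EE[\tau]}$.

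\paragraph{Proof of the upper bound:}
Put $w_0=\lceil L^\eta\rceil$ and $w_j=\min\{L,\lceil L^{\alpha_j+\eta}\rceil\}$ for $1\le j\le d-1$. This sequence is nondecreasing. With high probability the following two statements hold.
\begin{itemize}
\item[(a)] There is a cube of side $w_0$ such that every box with sides at least $w_0$ containing it is spanned for the $r$-rule.
\item[(b)] For each $j\ge1$ with $w_j<L$, all $j$-dimensional cubes of side $w_j$ are spanned for the $j$-rule.
\end{itemize}
For $r\ge2$, statement (a) is Proposition~\ref{p:super}. For $r=1$ it holds as soon as $A\ne\emptyset$, and for $r=0$ it is trivial. In (b) we have $\alpha_j<1$. For $j=1$ this gives $pw_1\ge L^{\eta/2}$, and a union bound suffices. For $j\ge2$ it gives $\liminf p\log_{(j-1)}w_j>\pi^2/6$. We then apply Proposition~\ref{p:super} with $s=1$ and large $\kappa$, followed by a union bound.

Identify $\LL$ with $[1,L]^d$ so that the cube in (a) is $[1,w_0]^d$. Let $x_{(1)}\le\dots\le x_{(d)}$ be the ordered coordinates of $x$. Define the \emph{skeleton}
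\[
S=\{x:\ x_{(j+1)}\le w_j\ \text{ for }j=0,\dots,d-1\}.
\]
It is the union of the boxes with a corner at $(1,\dots,1)$ whose sides are $w_0,\dots,w_{d-1}$ in some order. A similar frame, in three dimensions, serves as a nucleus in \cite{H06}. By (a), the set $S$ is spanned for the $r$-rule. By Theorem~\ref{t:reach}\,ii), a state containing $B(A\cup S)$ is reached in expected time at most $C|S|\le CL^{\alpha+d\eta}$. By (B2), it remains to show that $[A\cup S]_d=\LL$.

We use induction on $(x_{(d)},\dots,x_{(1)})$ in lexicographic order. Let $x\notin S$ and take the least $j$ with $x_{(j+1)}>w_j$. Then $w_j<L$. The set $J$ of the positions of the $j$ smallest coordinates satisfies $x_i\le w_j$ for $i\in J$. Thus $x$ belongs to the $j$-dimensional cube
\[
F=\{y:\ y_i\in[1,w_j]\text{ for }i\in J,\quad y_i=x_i\text{ for }i\notin J\}.
\]
Let $i\notin J$. The $d-j$ largest coordinates of a point of $F-e_i$ are those of $x$, with one of them lowered by one. So $F-e_i\subseteq[A\cup S]_d$ by induction. Every point of $F$ is therefore supported in the $d-j$ directions outside $J$. If $j=0$, this means that $x$ becomes occupied. If $j\ge1$, the whole of $F$ becomes occupied by (b).

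\paragraph{Proof of the lower bound:}
There is nothing to prove if $\alpha=0$. Otherwise let $j$ be the least index with $\alpha_j>0$, so that $\alpha=d-1-j+\alpha_j$. Put $t=\lfloor L^{\alpha_j-\eta}\rfloor$.

For $s=1$ there is a subcritical length $m\ge2t$ at level $j$. If $j=1$, take $p^{-\mu}$ with $\mu$ close to $1$. If $j\ge2$, take $m_j(\mu)$ with $\mu$ close to $\pi^2/6$. By a union bound, with high probability the conclusion of Lemma~\ref{l:cross} holds for all $(j+1)$-dimensional cubes of side $2t$ in $\LL$.

Consider any trajectory that reaches the target. Let $K$ be the set of blocks in which the decision maker has flipped a spin, so that $|K|\le k\tau$. By (B1), the pluses never leave $B([A\cup K]_d)$. Hence $[A\cup K]_d=\LL$.

Divide $\LL$ into $L^{d-j-1}$ parallel subtori of dimension $j+1$. By (C3), each of them is spanned by $A\cup K$ for the $(j+1)$-rule. By (C2), each contains a cluster of diameter in $[t,2t)$. By Lemma~\ref{l:cross}, each contains more than $ct/\log t$ points of $K$. Therefore
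\[
k\tau\ge cL^{d-j-1}\,t/\log t=N^{\alpha-\eta+o(1)}.
\]
Letting $\eta\downarrow0$ in both bounds completes the proof.
\end{proof}

\paragraph{Discussion of results.}
Take $d=3$ and $k=1$, the direct analogue of the model in \cite{JSC}. No policy succeeds below the density
\[
p_c\sim\frac{\pi\,\zeta(3/2)^2}{4(\log N)^2}.
\]
Above it, the optimal time is $N^{1+o(1)}$ until $p$ reaches $\pi^2/(6\log N)$. At $p=x/\log N$ with $x>\pi^2/6$, it is $N^{\pi^2/(6x)+o(1)}$. In this regime the skeleton consists of three thin orthogonal rods.

For general $r\ge2$, the optimal time at a fixed multiple, greater than one, of the critical density is $N^{d-r+o(1)}$. The budget decides whether the system is controllable, but once it is, the exponent $\alpha$ does not depend on $k$.

\subsection{The case of independent spins}

We now start without a prescribed grid of seeds. Each spin is initially plus with probability $\rho$, independently. The system relaxes to a robust configuration $\sigma$, and then the control begins.

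\begin{thm}\label{t:quench}
Let $r\ge2$ and let $N$ be even. There are constants $c,C>0$, depending only on $d$ and $k$, such that the following holds with high probability.
\begin{itemize}
\item[i)] If $\rho\ge C(\log_{(r-1)}N)^{-s/2^{d-1}}$, then $T^*(\sigma)<\infty$.
\item[ii)] If $\rho\le c(\log_{(r-1)}N)^{-s/2^{d-1}}$, then $\sigma$ is not controllable.
\end{itemize}
\end{thm}

\begin{proof}
We use blocks of side $b=2$ and put $p=\rho^{2^{d-1}}$.

Call a block good if its even sites are initially plus and the first $2^{d-1}$ sites selected in it by the dynamics are its odd sites, each taken once. Blocks are good independently, with probability equal to a positive constant times $p$. A good block becomes plus and stays plus. Item i) follows from Proposition~\ref{p:super} and Theorem~\ref{t:reach}\,ii).

For item ii) we shall bound the probability of an event that is increasing in the initial spins. So we may assume that
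\[
p^{-1/s}=c_0^{-1}\log_{(r-1)}N,
\]
where $c_0\in(0,1)$ is chosen at the end. No constant below depends on $c_0$, although $N$ is taken large in terms of it.

\paragraph{Reduction to dependent seeds:}
Mark the blocks that contain an initial plus. They are marked independently, with probability $\rho'\in[\rho,2^d\rho]$. A \emph{grain} is a cluster of the marked blocks for the $d$-rule whose blocks contain at least $2^{d-1}$ initial pluses.

Put $n_*=\lceil(\log N)^{2d}\rceil$. Let $A$ be the union of the grains of diameter less than $n_*$, and let $A_n$ be the union of those of diameter less than $\min\{n,n_*\}$. Let $E$ be the event that the marked blocks have a cluster of diameter at least $n_*$ for the $d$-rule. Outside $E$, the set $A$ is the union of those components of the $d$-closure of the marked blocks that are grains.

By (B1), the relaxation does not leave this closure, and different components do not interact. By Lemma~\ref{l:trap} with $W=\emptyset$ and $n=d$, all pluses disappear from a component that is not a grain. So $\sigma\subseteq B(A)$ outside $E$. By Theorem~\ref{t:reach}\,i), it suffices to show that the increasing event $E\cup\{[A]_r=\LL\}$ has probability $o(1)$.

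Apply Lemma~\ref{l:cross} to the marked blocks at level $d$, with $s=1$ and $m=\exp_{(d-2)}(1/\rho')$. Since $\log N\le\exp_{(d-3)}(1/p)$, we have $n_*=o(m)$. With (C2) this gives
\[
\PP(E)\le L^d\rho^{cn_*/\log n_*}\le e^{-1/p}.
\]
For $t<n_*$ let $g(t)$ be the probability that a given block lies in a grain of diameter exactly $t$, and put $g(t)=0$ for $t\ge n_*$. Counting pluses gives $g(t)\le Ct^Cp$. Lemma~\ref{l:cross} gives $g(t)\le\rho^{ct/\log t}$ for $t\ge t_0$. For $t$ larger than a constant, the cube root of the latter bound is at most each of $p$, $e^{-\sqrt t}$ and $e^{-c_1\min\{t,1/p\}}$, for some $c_1>0$. For the last of these we use $t/\log t\ge\min\{t,1/p\}/\log(1/p)$. Hence, for all $t$,
\begin{equation}\label{eq:grain}
g(t)\le Cp\,e^{-\sqrt t}\,e^{-c_1\min\{t,1/p\}}.
\end{equation}

For $2\le j\le r$, let $\beta_j(t)$ be the probability that a given cube of side $2t$ and dimension $j+s-1$ contains a cluster of $A$ for the $j$-rule of diameter at least $t$. We claim that there are $c_j,c'_j>0$ such that, with $\ell_j=\lfloor\exp_{(j-2)}(c_jp^{-1/s})\rfloor$,
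\begin{equation}\label{eq:beta}
\beta_j(t)\le\exp(-t^{c'_j})\quad\text{for }C\le t\le\ell_j,\qquad
\beta_j(\ell_j)\le\frac1{\exp_{(j-1)}(c'_jp^{-1/s})}.
\end{equation}
All these lengths, and $n_*$, are $N^{o(1)}$, so nothing below wraps around the torus.

\paragraph{Proof of expression \eqref{eq:beta} for $j=2$:}
The bounding box of the cluster is assembled. So in some direction $t$ consecutive slices of the cube all meet $A$. Work outside $E$. Pick a component of $A$ that meets the first of these slices, and let $\Delta_1$ be its diameter. Then pick one that meets the slice $\Delta_1$ steps further on, and let $\Delta_2$ be its diameter. Continue until $\Delta_1+\dots+\Delta_n\ge t$.

These components are distinct, so they are disjoint grains. For $t\le1/p$, the BK inequality and \eqref{eq:grain} bound the probability of such a sequence by
\[
\sum_{n\ge1}\ \sum_{\Delta_1+\dots+\Delta_n\ge t}\ \prod_{i=1}^n(2t)^sg(\Delta_i)\le e^{-c_1t}\sum_{n\ge1}\big(C(2t)^sp\big)^n.
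\]
If $t\le c_2p^{-1/s}$ with $c_2$ small, the last sum is at most $1$. Thus $\beta_2(t)\le2(s+1)te^{-c_1t}+e^{-1/p}$, which gives both bounds.

\paragraph{Proof of expression \eqref{eq:beta} for $j\ge3$:}
Work in a coordinate subtorus of dimension $D=j+s-1$, sliced orthogonally to one axis, and put $\ell=\ell_{j-1}$. The slices are now dependent. We replace the BK argument of Lemma~\ref{l:cross} by a standard renormalization, as in \cite{Gouere}.

Let $Z$ be the union of all clusters of $A$ for the $(j-1)$-rule that lie in a slice and have diameter less than $\ell$. Define $Z_n\subseteq Z$ in the same way from $A_n$, keeping only clusters of diameter less than $\min\{n,\ell\}$. Whether a point belongs to $Z_n$ depends only on the initial spins in the blocks within distance $2n$ of it. By the induction hypothesis and \eqref{eq:grain}, a given point lies in $Z\setminus Z_n$ with probability at most
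\[
\sum_{n\le t<\ell}\beta_{j-1}(t)+(2n+1)^D\sum_{t\ge n}g(t)\le e^{-n^c}\qquad(n\ge C).
\]

Let $P_n$ be the probability that $Z$ contains a path from $[-n,n]^D$ to the boundary of $[-2n,2n]^D$. A path that does this at scale $20n$ also does it at scale $n$ around two points of $n\ZZ^D$, one near each end. These points are at distance at least $18n$, and there are boundedly many choices for them. After replacing $Z$ by $Z_n$, the two events are independent. Also, $Z_n$ can meet $[-n,n]^D$ only if $A$ meets $[-2n,2n]^D$. So, with a smaller $c$ and for $n$ between a constant and $\sqrt L$,
\[
P_{20n}\le C\big(P_n^2+e^{-n^c}\big),\qquad P_n\le Cn^Dp+e^{-n^c}.
\]
Fix these $C\ge1$ and $c$, put $\omega=\min\{2,20^c\}$, and let $n_0$ be a large constant. For small $p$, induction on $i$ gives $CP_{20^in_0}\le\frac12\exp(-\omega^i)$. Consequently, with a new $c$ and for $q$ between a constant and $\sqrt L$, a path in $Z$ from a given point reaches distance $q-1$ with probability at most $e^{-q^c}$.

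Now let $Q$ be a cube of side $2t$ and put $q=\lfloor\sqrt t\rfloor$. Define open groups of $q$ consecutive slices as in Lemma~\ref{l:cross}. In an open group, either a slice contains a cluster of diameter at least $\ell$, or the crossing path lies in $Z$. By (C2), a group is therefore open with probability at most
\[
(2t)^D\big(\beta_{j-1}(\ell)+e^{-q^c}\big).
\]
By the second bound in \eqref{eq:beta} for $j-1$, this is at most $1/e$ for $C\le t\le\ell_j$, provided that $c_j$ is small.

A cluster of diameter at least $t$ in $Q$ crosses $t$ consecutive slices in some direction. Among them, place $\lfloor t/(4q)\rfloor$ groups at mutual distance at least $3q$. By (C3) they are all open. If $A=A_q$ on $Q$, they are also open when $A_q$ is used in place of $A$. The latter events are independent, and each has probability at most $1/e$. Hence
\[
\beta_j(t)\le2Dt\,e^{-\lfloor t/(4q)\rfloor}+(2t)^D\sum_{t'\ge q}g(t')\le\exp(-t^{1/5})\qquad(C\le t\le\ell_j).
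\]
This proves the first bound. Since $j\ge3$, the second follows from it when $c_j'$ is small enough.

\paragraph{Conclusion of the proof:}
By (C2) and \eqref{eq:beta},
\[
\PP([A]_r=\LL)\le L^d\beta_r(\ell_r)\le\frac{N^d}{\exp_{(r-1)}\big(c'_rc_0^{-1}\log_{(r-1)}N\big)}.
\]
This tends to zero when $c_0<c'_r/d$.
\end{proof}

For $d=3$ and $k=1$, the critical density of independent plus spins is thus of order $(\log N)^{-1/2}$.

\section{Conclusions}\label{s:concl}

In three or more dimensions, the Ising MDP has a feature that is absent in the plane: a given seeding may be impossible to grow. The obstruction is isoperimetric, and for seeds on a grid of blocks it is exact. The budget enters only through $\lfloor\log_2k\rfloor$, and it acts by lowering the threshold of a bootstrap rule. For random seeds and $r\ge2$ this gives a transition to controllability, which we located sharply for blocks and up to constants for independent spins. For random blocks in the controllable phase, building a skeleton is optimal at the level of exponents.

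Several questions remain. We have not determined the constant in Theorem~\ref{t:quench}, nor the subpolynomial factor in Theorem~\ref{t:time}. The latter should depend on $k$ and on local choices of the kind compared in \cite{JBL,JSC}. For seeds that are not unions of blocks, Theorem~\ref{t:reach} gives inner and outer bounds on the reachable region but not an exact description. It would also be interesting to know how the transitions found here affect nucleation times at low positive temperature.

\end{document}
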